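# EXACT TRANSFORMER EVALUATION IS HARD ON FINITE GRIDS, NOT ONLY ON OPEN SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lin and Myrisiotis lift regional lower bounds for extended arithmetic circuits to numerically-branched Word-RAM algorithms that are exact on an open set of real inputs. They ask about exact computation on a finite grid. For every target computed by such a circuit, we prove that the bound lifts without loss to grids with polynomially many bits per coordinate. The algorithm may be randomized, may read bits by arbitrary functions, and need only succeed with exponentially small probability. Exact evaluation of a transformer with $L$ layers, $H$ heads, $N$ tokens and width $2N+1$ therefore takes time $\Omega(LH\cdot N^\omega)$ on integers of polynomial length. A refinement by codimension determines the cost of multiplying $N\times N$ matrices of $b$-bit integers at word size $w\le b$. For algorithms using at most $N\sqrt b/9$ exponentials and logarithms, it is of order $\min\{N^\omega,N^2b/w\}$, up to an arbitrarily small loss in the exponent $\omega$. Assuming Schanuel's conjecture, we also prove a lifting theorem for a single input. If moreover $\omega>2$, $L\ge5$ and $w\le N/20$, it gives time $\Omega(L\cdot N^\omega)$ for exact transformer evaluation on integers of magnitude at most $N$. On such short inputs the factor $H$ cannot be retained in general.

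## 1 INTRODUCTION

How much of the cost of evaluating a transformer is unavoidable? Saha et al. (2026) study this question for extended arithmetic circuits (eACs), whose gates are $+,-,\times,/,\exp,\ln$. For $L$ layers, $H$ heads, $N$ tokens and embedding dimension $\Theta(N)$, they prove that $LH\cdot N^{\omega-o(1)}$ gates are needed if the matrix-multiplication exponent $\omega$ exceeds 2.

Lin & Myrisiotis (2026, Theorem 3.3) carry such bounds to machines that branch on their data. Their hypothesis is a *regional* bound: every eAC that agrees with $f$ on a nonempty open subset of a domain has at least $s$ gates. They conclude that a deterministic algorithm computing $f$ throughout that domain needs $s$ steps.

Their proof shrinks a ball until the execution is constant on it. The final ball may contain no input of a given finite precision, so the proof says nothing about algorithms for integer or fixed-point data. They list this case as an open problem. We show that the lower bound survives on finite grids, and we quantify the precision it needs.

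### 1.1 Our Results

**The Model.** A numerically-branched algorithm does exact arithmetic on real cells. Its control flow depends on $w$-bit words, which it can obtain from real values by comparisons and bit-reads. We enlarge the model of Lin and Myrisiotis by allowing random words and by allowing *any* fixed map $\mathbb R\to\{0,1\}^w$ as a bit-read. A *$b$-bit grid* is a product of sets of $2^b$ reals.

**The Theorems.**

**Theorem 1.1** (Lifting to a grid, informal; Theorem 3.3). *Let $f$ have $D$ inputs, an eAC of size $\sigma$ on an open box, and regional bound $s$ there. Take any $b$-bit grid in the box, with $b$ at least a large constant times $(s+\sigma)^2+ws+D$. An algorithm that outputs $f$ exactly at a random grid point with probability at least $2^{-b/2}$ needs time $s$.*

A box contains grids of every size, so for these targets Theorem 1.1 implies the earlier lifting theorem. The full statement is stronger. If the circuit bound holds on all submanifolds of codimension at most $c$, the number of bits required is divided by $c+1$.

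The second theorem needs correctness at only one point.

**Theorem 1.2** (Lifting to one input, informal; Theorem 3.6). *Assume Schanuel's conjecture. Let $f$ be built from $D$ inputs by rational operations and unnested exponentials, with a regional bound of $s$ nonlinear gates. Let $z_1,\dots,z_D\in\mathbb Q(e)$ be linearly independent modulo a finite-dimensional rational space determined by the algorithm's constants. Then producing $f(e^{z_1},\dots,e^{z_D})$ from rational inputs takes at least $s-D$ steps.*

**Consequences.** For matrix multiplication we obtain matching bounds.

**Corollary 1.3** (Integer matrix multiplication, informal; Corollary 4.4). *Let $b\ge w$. Among algorithms using at most $N\sqrt b/9$ exponentials and logarithms, the time to multiply $N\times N$ matrices of $b$-bit integers is*
$$\Omega\big(\min\{N^\omega,\,N^2b/w\}\big)\quad\text{and}\quad O\big(\min\{N^{\omega+\eta},\,N^2b/w\}\big)\ \text{ for every }\eta>0 .$$

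The transformer bounds place no limit on the use of $\exp$ and $\ln$.

**Corollary 1.4** (Long integers, informal; Corollary 4.7). *Exact transformer evaluation on integers of $\mathrm{poly}(L,H,N,w)$ bits takes time $\Omega(LH\cdot N^\omega)$.*

**Corollary 1.5** (Short integers, informal; Corollary 4.8). *Assume Schanuel's conjecture and $\omega>2$. If $L\ge5$ and $w\le N/20$, exact transformer evaluation on entries from $\{-1,0,\dots,N\}$ takes time $\Omega(L\cdot N^\omega)$.*

These entries fit in one word, and matrices with such entries can be multiplied in time $O(N^2)$ in this model. The transformer stays hard because it manufactures its own real numbers. The exponent in Corollary 1.5 is optimal for $H=N^{o(1)}$. Proposition 4.9 shows that the bound with the extra factor $H$ is false on short inputs when $H$ is a large power of $N$.

### 1.2 Our Techniques

For the first theorem we count executions. There are at most $2^{wT}$ of length $T$, so one circuit is correct at many grid points. The set where it is correct has few connected components in every axis-parallel slice. A set with this property can contain many grid points only if its dimension is large.

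For matrix multiplication, an algorithm much faster than $N^2b/w$ that uses few exponentials and logarithms yields a circuit that is correct in codimension $N^2/28$. Second derivatives then give a bilinear algorithm for the product restricted to three large subspaces. We show that 128 copies of any such restriction compute the whole product.

For the second theorem we perturb the exponential function itself. Under Schanuel's conjecture, equalities between computed numbers survive when $\exp(u)$ is replaced by $\exp(u+\langle\lambda(u),\tau\rangle)$, where $\lambda$ is a suitable $\mathbb Q$-linear map. One correct execution thus becomes a circuit that is correct for all small $\tau$.

### 1.3 Other Related Work

Encoding a computation by quadratic equations and counting components is the method of Ben-Or (1983), which Yao (1991) extended to integer inputs. Heintz & Schnorr (1980) obtain finite test sets for arithmetic circuits, and Karpinski & Macintyre (1997) apply Khovanskii's bound to networks with exponentials. Our count of grid points follows Vitushkin's covering argument (see Yomdin & Comte, 2004).

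Extracting a rank bound from second-order terms goes back to Strassen (1973). Chen (2026) uses it to bound the cost of verifying matrix products on all real inputs. Strassen (1988, Section 6) showed that matrix multiplication is robust under restriction of one mode to a large subspace, and Alman et al. (2026) develop such compression results further. Lemma 4.2 is a statement of this kind for three modes at once. Recovering all heads by differentiating in auxiliary score variables is due to Saha et al. (2026), and its regional form is due to Lin & Myrisiotis (2026). Our upper bound adapts the packing algorithm of Lürwer-Brüggemeier & Ziegler (2007, Observation 16).

Analyzing a tower of exponentials one step at a time under Schanuel's conjecture is classical (Macintyre, 1991; Richardson, 1997). Our treatment of the algorithm's constants is a bounded version of the predimension closure of Zilber (2005).

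### 1.4 Discussion

Unlike the theorem on open sets, a theorem on grids needs some hypothesis on $f$. Redefining $f$ to be zero on the grid preserves every regional bound and makes the grid problem trivial. Our hypothesis holds, on a suitable box, for each application in Lin & Myrisiotis (2026).

All our lower bounds concern exact outputs held in real cells. They are not Boolean lower bounds. For approximation, Remark 4.5 shows that if $\omega>2$, the conjecture of Lin and Myrisiotis on inverse-polynomial precision fails when bit-reading is allowed.

It is known that $\omega\le9/4$ (OpenAI, 2026). Recent preprints report announced proofs of a matching lower bound (see Chen, 2026) and of Schanuel's conjecture (see arXiv:2612.19070, Section 3.1). We have not checked those proofs, and we state $\omega>2$ and Schanuel's conjecture as hypotheses wherever we use them.

### 1.5 Open Problems

The limit on exponentials in Corollary 1.3 comes from a quadratic term in Khovanskii's bound, and we do not know whether it can be removed. For transformers with many heads, the least bit length at which the cost reaches $LH\cdot N^\omega$ is open. Corollary 4.7 and Proposition 4.9 leave a polynomial gap.

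### 1.6 Paper Organization

Section 2 sets up notation. Section 3 proves the two lifting theorems, and Section 4 applies them. Section 5 concludes. Appendix A states the results we import, and Appendices B and C prove the lemmas deferred from Sections 3 and 4.

## 2 PRELIMINARIES

We write $[q]=\{1,\dots,q\}$ and $\log=\log_2$. Submanifolds are nonempty, embedded and real-analytic. An *open box* is a product of nonempty open intervals, possibly unbounded. The *rank* of a bilinear map is the least number of terms $\ell(u)\ell'(v)y$ that sum to it, where $\ell,\ell'$ are linear forms and $y$ is a vector.

**Definition 2.1** (Circuits). An *eAC* is a straight-line program over $\{+,-,\times,/,\exp,\ln\}$ with real constants. Its *wires* are its inputs, constants and gates, and some wires are designated as outputs. Its *size* is the number of gates. Additions, subtractions and multiplications by a constant are *linear*. All other gates are *nonlinear*, and $\exp$ and $\ln$ gates are also called *transcendental*. The circuit *agrees with $f$* on a set if, at each point of the set, all gates are defined and the outputs equal $f$.

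The points where all gates are defined form an open set, on which every wire is real-analytic.

**Definition 2.2** (Format). A map $f$ on an open box has *format $(\sigma,E_f)$* if there is an eAC of size $\sigma$ with $E_f$ transcendental gates, defined on the box, such that each coordinate of $f$ is a polynomial of degree at most two in its wires.

Every map computed by an eAC has a format. Matrix multiplication has format $(0,0)$.

**Definition 2.3** (Transformer). Let $m=2N+1$. The input of $\mathcal T$ consists of a token matrix $X\in\mathbb R^{N\times m}$ and matrices $W_Q,W_K,W_V\in\mathbb R^{m\times m}$ for each of the $H$ heads in each of $L$ layers. Each layer updates the *stream* $X$ by
$$X\leftarrow X+\sum_{\text{heads}}\mathrm{softmax}\big((XW_Q)(XW_K)^\top\big)\,XW_V,$$
with softmax applied to rows. The output is the final stream.

This is the architecture of Saha et al. (2026), with their $N+1$ tokens renamed $N$.

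**Hypothesis 2.4** (Schanuel's conjecture, real case). If $u_1,\dots,u_d\in\mathbb R$ are linearly independent over $\mathbb Q$, then $\mathbb Q(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d$.

## 3 THE LIFTING THEOREMS

### 3.1 The Randomized Numerically-Branched Model

**Definition 3.1** (Algorithms). An *algorithm* is a finite program with a memory of $w$-bit words and a memory of reals, both addressed by words. The input occupies real cells. The word size and the other initial contents depend only on the input shape, meaning the dimensions and the bit length. One step is one of the following:

- a Word-RAM instruction, or the drawing of a random word;
- an eAC operation or a copy on real cells and constants;
- a comparison of two reals, with the result written to a word;
- a *bit-read*, which writes $\chi(v)$ to a word for a fixed map $\chi:\mathbb R\to\{0,1\}^w$;
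- an *injection*, which writes a real constant determined by one word.

Addresses and control flow depend only on words. Outputs are read from designated real cells. A run that attempts an undefined operation fails.

The real operations of a halting run form an eAC, its *trace*. The trace has at most one gate per step and reproduces the output of the run on that run's input.

**Lemma 3.2** (Traces). *Fix an algorithm and an input shape.*

*(a) Once the random words are fixed, the runs halting within $T$ steps have at most $2^{wT}$ distinct traces.*

*(b) One set of $O(2^w)$ reals contains the constants of all traces. The implied constant depends only on the length of the program.*

*Proof.* With the random words fixed, the trace is determined by the outcomes of the comparisons and bit-reads. The outcome sequences form a tree of depth at most $T$ and branching at most $2^w$, which gives (a). For (b), the program contains $O(1)$ constants, at most $2^w$ are preloaded, and each injection instruction has at most $2^w$ values. □

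### 3.2 Lifting to a Grid

**Theorem 3.3** (Grid lifting, formal version of Theorem 1.1). *There is an absolute constant $\gamma$ with the following property. Let $f$ have format $(\sigma,E_f)$ on an open box $P\subseteq\mathbb R^D$, and let $0\le c<D$ be an integer. Suppose that every eAC agreeing with $f$ on a submanifold of $P$ of codimension at most $c$ has size at least $s$.*

*Let $G\subseteq P$ be a $b$-bit grid. Suppose that, with probability at least $\delta>0$ over a uniform $x\in G$ and its random words, an algorithm outputs $f(x)$ within $T$ steps, at most $E$ of them transcendental. Then $T\ge s$ or*
$$(c+1)\,b\ \le\ wT+(E+E_f)^2+\gamma(D+\sigma+T)+\log(1/\delta).\tag{1}$$

For $c=0$ the circuit hypothesis is exactly the regional bound. Theorem 1.1 follows by taking $E=T$ and using $E_f\le\sigma$. The proof needs a counting lemma, proved in Appendix B.

**Lemma 3.4** (Grid points on a thin set). *Let $Z\subseteq\mathbb R^D$ be a countable union of submanifolds of dimension at most $d<D$. Suppose that every affine subspace obtained by fixing some coordinates, possibly none, meets $Z$ in at most $B$ connected components. Then $Z$ contains at most $3^DB\,2^{bd}$ points of any $b$-bit grid.*

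*Proof of Theorem 3.3.* Fix random words for which the algorithm succeeds on at least a $\delta$ fraction of $G$. By Lemma 3.2(a), there is a trace $C$ with at most $T$ gates, at most $E$ of them transcendental, such that
$$Z:=\{x\in P: C\text{ is defined at }x\text{ and }C(x)=f(x)\}$$
contains at least $\delta\,2^{-wT}2^{bD}$ grid points.

Suppose $T<s$. The set $Z$ is the zero set of an analytic map on an open set, so it is a countable union of submanifolds (Theorem A.1). By hypothesis, each has dimension at most $d:=D-c-1$.

We next describe $Z$ by equations. Introduce a variable $g$ for each gate of $C$ and of the circuit in the format of $f$. Write $a,a'$ for the operands of the gate.

- For $+,-,\times$, impose the equation that defines $g$.
- For $g=a/a'$, impose $ga'=a$ and $a'u=1$, with a new variable $u$.
- For $g=\exp a$, impose $u=a$ and $g=e^u$, with a new variable $u$.
- For $g=\ln a$, impose $e^g=a$.

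Encode a constraint $x_i>p$ of the box by $x_i-p=u^2$ and $uu'=1$, with new variables $u,u'$, and treat upper endpoints likewise. Finally, equate the outputs of $C$ with the quadratic polynomials that give $f$.

The solution set projects exactly onto $Z$. There are at most $5D+2(\sigma+T)$ variables. Each equation has degree at most two in these variables and in the exponentials of at most $E+E_f$ of them. Fixing coordinates of $x$ only adds linear equations, and projection cannot increase the number of components. By Theorem A.2, Lemma 3.4 therefore applies with
$$\log B\le(E+E_f)^2+O(D+\sigma+T).$$
Hence $\delta\,2^{-wT}2^{bD}\le3^DB\,2^{b(D-c-1)}$. Taking logarithms gives (1). □

### 3.3 Lifting to One Input

A *closed* circuit is an eAC with no inputs and with every gate defined. Its wires carry real numbers. The *exponent* of a transcendental gate is the value of its operand if the gate is $\exp$, and the value of the gate if it is $\ln$.

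Let $\lambda:\mathbb R\to\mathbb R^D$ be $\mathbb Q$-linear. The *$\lambda$-deformation* of a closed circuit is an eAC with input $\tau\in\mathbb R^D$. It replaces each transcendental gate with exponent $u$ as follows:
$$\exp(a)\ \mapsto\ \exp\big(a+\langle\lambda(u),\tau\rangle\big),\qquad \ln(a)\ \mapsto\ \ln(a)-\langle\lambda(u),\tau\rangle .$$
Each $\lambda(u)$ is a constant vector, so only linear gates are added. The deformation is defined near $\tau=0$.

**Lemma 3.5** (Deformation). *Assume Hypothesis 2.4. Let $\Gamma$ be a set of $\kappa$ reals, and let $S\ge1$ be an integer. There are a field $K\subseteq\mathbb R$ containing $e$, and a $\mathbb Q$-subspace $\Lambda_0\subseteq K$ containing $\Gamma\cup\{1\}$, such that $\dim\Lambda_0\le(\kappa+1)(S+1)$ and the following hold.*

*(a) If at most $S$ elements of $K$ are linearly independent modulo $\Lambda_0$, their exponentials are algebraically independent over $K$.*

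*(b) Let a closed circuit have constants in $K$ and at most $S$ transcendental gates, and let $\lambda$ vanish on $\Lambda_0$. Any two wires with equal values carry equal functions near $\tau=0$ in the $\lambda$-deformation.*

The proof is in Appendix B. Call an eAC *flat* if its constants are rational, it has no $\ln$ gate, and no $\exp$ gate depends on another.

**Theorem 3.6** (One-input lifting, formal version of Theorem 1.2). *Assume Hypothesis 2.4. Let $f$ be computed on an open set $P\subseteq\mathbb R^D$ by a flat eAC with $E_f$ exponential gates. Suppose that every eAC agreeing with $f$ on a nonempty open subset of $P$ has at least $s$ nonlinear gates, where $s$ is a positive integer.*

*For every set $\Gamma$ of $\kappa$ reals there is a $\mathbb Q$-subspace $\Lambda_0\subseteq\mathbb R$, of dimension at most $(\kappa+1)(s+D+E_f+1)$, with this property. If $z_1,\dots,z_D\in\mathbb Q(e)$ are linearly independent modulo $\Lambda_0$ and $y:=(e^{z_1},\dots,e^{z_D})\in P$, then every closed circuit with constants in $\Gamma\cup\mathbb Q$ and output $f(y)$ has at least $s-D$ nonlinear gates.*

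*Proof.* Apply Lemma 3.5 with $S=s+D+E_f$. Let $C$ be a closed circuit as in the statement. We may assume that it has fewer than $s$ nonlinear gates. Let $C'$ be the closed circuit that exponentiates the constants $z_i$ and then runs the flat circuit for $f$. Together, $C$ and $C'$ have constants in $K$ and at most $S$ transcendental gates.

Let $\Pi$ be the rational span of the exponents in the flat part of $C'$. Every element of $\Pi$ is a rational function of $y$ with rational coefficients. The coordinates of $y$ are algebraically independent over $K$, by Lemma 3.5(a). Such a function therefore takes a value in $K$ only if it is constant, and the constant is then rational. Thus $\Pi\cap K\subseteq\mathbb Q\subseteq\Lambda_0$.

It follows that the $z_i$ are independent modulo $\Lambda_0+\Pi$. Indeed, a rational relation $\sum c_iz_i=a+\pi$ with $a\in\Lambda_0$ and $\pi\in\Pi$ forces $\pi\in K$, hence $\pi\in\Lambda_0$, and hence all $c_i=0$. Choose a $\mathbb Q$-linear map $\lambda$ that vanishes on $\Lambda_0+\Pi$ and sends $z_i$ to the $i$th unit vector.

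The deformation of $C'$ computes $f(e^{z_1+\tau_1},\dots,e^{z_D+\tau_D})$ near $\tau=0$. By Lemma 3.5(b), so does the deformation of $C$. Substitute $\tau_i=\ln y_i'-z_i$ in the latter, at a cost of $D$ nonlinear gates. The resulting eAC agrees with $f(y')$ for $y'$ near $y$, so it has at least $s$ nonlinear gates. □

## 4 FROM LOCAL CIRCUITS TO INTEGER INPUTS

### 4.1 Circuits on Submanifolds

The following two lemmas are proved in Appendix C.

**Lemma 4.1** (Second-order extraction). *Let $\beta:U\times V\to Y$ be a bilinear map of finite-dimensional real spaces, regarded as a function on $U\oplus V\oplus U'$ that ignores $U'$. Suppose an eAC with $\mu$ nonlinear gates agrees with $\beta$ on a submanifold of codimension at most $c$. Then there are subspaces $U_0\subseteq U$ and $V_0\subseteq V$ of codimension at most $c$, and $W\subseteq Y$ of dimension at most $c$, such that $\beta:U_0\times V_0\to Y/W$ has rank at most $2\mu$.*

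**Lemma 4.2** (Restricted matrix products). *Let $c\le N^2/28$. Let $U_0,V_0\subseteq\mathbb R^{N\times N}$ be subspaces of codimension at most $c$, and let $W\subseteq\mathbb R^{N\times N}$ be a subspace of dimension at most $c$. The map $(A,B)\mapsto AB\bmod W$ on $U_0\times V_0$ has rank at least $N^\omega/128$.*

Together they show that an eAC agreeing with matrix multiplication in codimension at most $N^2/28$ has size at least $N^\omega/256$. The order of the codimension is optimal, since a constant circuit is correct on the manifold $AB=I$, which has codimension $N^2$.

### 4.2 Matrix Multiplication at Each Precision

Every input cell has an address, so $w\ge\log N$.

**Proposition 4.3** (Packing; after Lürwer-Brüggemeier & Ziegler, 2007). *For $b\le wN^{O(1)}$, two $N\times N$ matrices of $b$-bit integers can be multiplied in $O(N^2\lceil b/w\rceil)$ steps, none of them transcendental.*

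*Proof.* Splitting by sign, we may assume the entries are nonnegative. Put $\ell=\lceil(2b+\log N)/w\rceil$ and $R=2^{w\ell}$. With indices from $0$ to $N-1$, compute
$$v=\Big(\sum_{i,k}A_{ik}R^{\,k+2Ni}\Big)\Big(\sum_{k',j}B_{k'j}R^{\,N-1-k'+2N^2j}\Big)$$
in $O(N^2+\ell)$ steps. The exponent of $R$ in a term of the product determines $(k-k',i,j)$. Each coefficient is therefore a sum of at most $N$ products and is less than $R$. So $(AB)_{ij}$ is the base-$R$ digit of $v$ at position $p=N-1+2Ni+2N^2j$. For $\chi(x)=\lfloor x\rfloor\bmod2^w$, this digit is
$$\sum_{t=0}^{\ell-1}2^{wt}\,\chi\big(vR^{-p}2^{-wt}\big),$$
which takes $O(\ell)$ steps to assemble. □

**Corollary 4.4** (formal version of Corollary 1.3). *Let $N$ be sufficiently large and $b\ge w$. Draw the entries of $A,B$ independently and uniformly from $\{0,\dots,2^b-1\}$. Suppose that, with probability at least $2^{-N^2b/200}$, an algorithm outputs $AB$ within $T$ steps, at most $E$ of them transcendental. If $E\le N\sqrt b/9$, then*
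$$T=\Omega\big(\min\{N^\omega,\,N^2b/w\}\big).$$
*With no restriction on $E$, we have $T=\Omega(\min\{N^\omega,N^2b/w,N\sqrt b\})$. Conversely, for every $\eta>0$, a deterministic algorithm with $E=0$ takes time $O(\min\{N^{\omega+\eta},N^2b/w\})$.*

*Proof.* Apply Theorem 3.3 with $D=2N^2$, format $(0,0)$, $c=\lfloor N^2/28\rfloor$ and $s=N^\omega/256$. If $T<s$, then
$$N^2b/28\le(w+\gamma)T+E^2+2\gamma N^2+N^2b/200 .$$
For large $N$ we have $b\ge\log N\ge400\gamma$, so $(w+\gamma)T+E^2\ge N^2b/40$. If $E\le N\sqrt b/9$, this gives $T\ge N^2b/(80(w+\gamma))$. Taking $E=T$ gives the unrestricted bound.

For the upper bound, we may assume $\eta\le 1$. Use the faster of Proposition 4.3 and fast matrix multiplication. □

**Remark 4.5** (Approximation). Given nonzero real matrices, scale each so that its largest entry has magnitude 1. Truncate the entries to $b$ fractional bits by bit-reads, apply Proposition 4.3, and undo the scaling. The Frobenius error is at most $2N^22^{-b}\|A\|_F\|B\|_F$. Thus any inverse-polynomial error is reached in $O(N^2)$ steps. If $\omega>2$, this refutes the conjecture of Lin & Myrisiotis (2026, Section 1.5) in their model with bit-reading. It leaves the comparison-only model open.

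### 4.3 Transformers on Long Integers

Let $N\ge36$ and $n=\lfloor N/12\rfloor$, and let $J$ consist of the first $n$ columns of $I_N$. For matrices $A_k,B_k,C_k\in\mathbb R^{N\times n}$ with $k\in[r]$, define
$$P_k:=\mathrm{softmax}(A_kB_k^\top+C_kJ^\top),\qquad \Phi_r:=\sum_{k=1}^r\sum_{i=1}^NP_k[i,N].$$
A flat eAC with $O(rN^3)$ gates, $rN^2$ of them exponential, computes $\Phi_r$ everywhere. We need a version of the known regional bound that counts only nonlinear gates. It is proved in Appendix C.

**Lemma 4.6** (Regional bound). *An eAC agreeing with $\Phi_r$ on a nonempty open set has at least $r(n-1)^\omega/6-rn^2$ nonlinear gates. Its size is $\Omega(rN^\omega)$.*

**Corollary 4.7** (formal version of Corollary 1.4). *There is an absolute constant $\gamma'$ such that the following holds for large $N$. Put $s_0=LH\cdot N^\omega$ and let $b\ge\gamma'(s_0^2+ws_0)$. Suppose that on every input with entries in $\{0,\dots,2^b-1\}$, an algorithm outputs the exact value of $\mathcal T$ within $T$ steps with probability at least $2^{-b/2}$. Then $T=\Omega(LH\cdot N^\omega)$.*

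*Proof.* Number the heads by $k\in[r]$, with $r=LH$, and take $X=(I_N\mid0)$. In head $k$, let the first $N$ rows of $W_Q$ be $(A_k\mid C_k\mid0)$ and those of $W_K$ be $(B_k\mid J\mid0)$. Their other rows are zero. Let $W_V$ have a single nonzero entry, a 1 at position $(N,m)$.

Only the last column of the stream changes, and no head reads it. Head $k$ adds the last column of $P_k$ to it. Preloading the fixed entries and summing this column therefore gives an algorithm for $\Phi_r$ with $T+O(N)$ steps.

Apply Theorem 3.3 with $c=0$ and the bound $s=\Theta(s_0)$ from Lemma 4.6. If the new running time were below $s$, the right side of (1) would be at most $O(s_0^2+ws_0)+b/2$. This is less than $b$ for large $\gamma'$. Hence $T+O(N)\ge s$. □

### 4.4 Transformers on Short Integers

**Corollary 4.8** (formal version of Corollary 1.5). *Assume Hypothesis 2.4 and $\omega>2$. For large $N$, $L\ge5$ and $H\ge1$, there is a distribution on inputs of $\mathcal T$ with entries in $\{-1,0,\dots,N\}$ that has the following property. For every algorithm with $w\le N/20$, with probability $1-O(2^{-N/10})$ over the input, every run that outputs the exact value of $\mathcal T$ takes $\Omega(L\cdot N^\omega)$ steps. The constant in the probability depends on the length of the program.*

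*Proof.* By the prime number theorem there is a prime $p$ with $N/2<p\le3N/4$. Put $q=N-p$, so that $3n\le N/4\le q<N/2$. For a positive $N\times q$ matrix $y$ and a real $N\times q$ matrix $x$, define
$$\nu(y)_{ij}:=\frac{y_{ij}}{p+\sum_{j'}y_{ij'}},\qquad\psi(x):=\nu(\exp x),$$
where $\exp$ acts entrywise. Thus $\psi(x)$ is the first $q$ columns of the softmax of the $N\times N$ matrix $(x\mid0)$.

*Step 1. The input.* Let $r=\lfloor L/5\rfloor$. For $k\in[r]$, each row of an $N\times q$ matrix $x_k$ lists, in increasing order, an independent uniform $q$-subset of $[N]$.

Start from $X=(I_N\mid0)$. Among the zero columns, reserve two scratch blocks of width $q$ and the last column. Round $k$ uses one head in each of five layers:

1. With scores $(x_k\mid0)$, write $Z_k:=\psi(x_k)$ into the first scratch block.
2. With scores $(Z_k\mid0)$, write $Y_k:=\psi(Z_k)$ into the second.
3. Call the first $3n$ columns of $Y_k$ the blocks $(A_k\mid B_k\mid C_k)$. With queries $(A_k\mid C_k)$, keys $(B_k\mid J)$ and the last column of $I_N$ as values, add the last column of $P_k$ to the last column of the stream.
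4. Repeat layer 2 with negated values, which clears the second block.
5. Repeat layer 1 with negated values, which clears the first.

In layers 1 and 2, the keys are $I_N$ and the values are its first $q$ columns, routed to the required block. The query weights of layers 1 and 5 contain $x_k$. Every other weight matrix of these heads only selects, moves or negates columns. All unused heads have zero weights. So all entries lie in $\{-1,0,\dots,N\}$.

Let $z$ list the $D=rNq$ entries of $Z_1,\dots,Z_r$. These lie in $\mathbb Q(e)$. The last column of the output sums to $f(\exp z)$, where $f(y_1,\dots,y_r)$ is $\Phi_r$ evaluated at the first $3n$ columns of the matrices $\nu(y_k)$.

*Step 2. The circuit bound.* On the positive orthant, $f$ has a flat circuit with $E_f=rN^2$. The map $\nu$ is a homeomorphism onto an open set, with inverse $y_{ij}=pY_{ij}/(1-\sum_{j'}Y_{ij'})$. Given a circuit agreeing with $f$ on an open set, compose it with this inverse and fix the unused columns. The result agrees with $\Phi_r$ on an open set and has at most $D$ further nonlinear gates. By Lemma 4.6 and $\omega>2$, Theorem 3.6 applies with some $s=\Theta(LN^\omega)$.

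Take $\Gamma$ from Lemma 3.2(b). The resulting space $\Lambda_0$ has dimension $O(2^wLN^3)$.

*Step 3. Independence.* For a $q$-subset $I\subseteq[N]$, put $S_I(t)=p+\sum_{a\in I}t^a$. This polynomial is monic. Since $q<p$, all its complex roots have modulus greater than 1. Every nonconstant monic integer factor therefore has a constant term of modulus greater than 1. As $S_I(0)$ is prime, $S_I$ is irreducible. In particular, the $S_I$ are pairwise coprime.

We claim that the functions $t^a/S_I(t)$, over all $I$ and $a\in I$, are linearly independent over $\mathbb Q$. Suppose $\sum_Ig_I/S_I=0$, with $g_I$ in the span of $\{t^a:a\in I\}$. Coprimality gives $S_I\mid g_I$. Since $\deg g_I\le\deg S_I$ and $g_I(0)=0\ne S_I(0)$, we get $g_I=0$.

Because $e$ is transcendental, the spaces $V_I:=\mathrm{span}_{\mathbb Q}\{e^a/S_I(e):a\in I\}$ have dimension $q$, and their sum is direct. A space of dimension $d$ thus meets at most $d$ of them nontrivially. There are $\binom Nq\ge2^{N/4}$ of these spaces, and each row of each $Z_k$ is the given basis of a uniformly random one.

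Expose the $rN$ rows one at a time. At every stage, $\Lambda_0$ and the earlier rows span a space of dimension at most $\dim\Lambda_0+D$. So $z$ fails to be independent modulo $\Lambda_0$ with probability at most
$$rN(\dim\Lambda_0+D)\,2^{-N/4}=O(2^wL^2N^42^{-N/4})=O(2^{3w-N/4})=O(2^{-N/10}).$$
Here $LN^2\le2^w$ because the input cells have addresses.

*Step 4. The runs.* Fix an input for which $z$ is independent modulo $\Lambda_0$, and a correct run with $T$ steps. Substitute the integer input into its trace and sum the last output column. This is a closed circuit with constants in $\Gamma\cup\mathbb Q$, output $f(\exp z)$, and at most $T$ nonlinear gates. Theorem 3.6 gives $T\ge s-D=\Omega(LN^\omega)$. □

On short inputs, heads in the same layer can share work.

**Proposition 4.9** (Many heads). *For every $\eta>0$ there is an integer $k$ such that, for $H\ge N^k$ and $b\le wN^{O(1)}$, the transformer can be evaluated exactly on $b$-bit integers in time $O\big(LH(N^{2+\eta}+N^2\lceil b/w\rceil)\big)$.*

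*Proof.* Compute every integer matrix $M_h=W_{Q,h}W_{K,h}^\top$ by Proposition 4.3. Take $k$ from Theorem A.4 and process each layer in batches of $N^k$ heads, padding the last batch.

A batch needs four rectangular products. The first gives all $XM_h$, the second all $(XM_h)X^\top$, and the third all $XW_{V,h}$. After the softmaxes, the fourth multiplies the attention matrices, placed side by side, by the stacked value matrices. Each product has two dimensions $O(N)$ and one dimension $O(N^{k+1})$, so it costs $O(N^{k+2+\eta})$. □

If $\omega>2$ and $H$ is a sufficiently large power of $N$, a lower bound of $\Omega(LH\cdot N^\omega)$ therefore requires $b=\Omega(wN^{\omega-2})$.

## 5 CONCLUSION

Regional circuit bounds apply to algorithms that are exact on only finitely many inputs. For targets computed by circuits, polynomially many bits per coordinate suffice. For matrix multiplication with few transcendental operations, the same method identifies the precision at which packing stops helping. Under Schanuel's conjecture and $\omega>2$, transformers retain the exponent $\omega$ and the factor $L$ even when each input entry fits in a word.

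## A IMPORTED RESULTS

**Theorem A.1** (Stratification; see Bierstone & Milman, 1988, Section 2). *The common zero set of finitely many real-analytic functions on an open subset of $\mathbb R^D$ is a countable union of real-analytic submanifolds.*

**Theorem A.2** (Khovanskii, 1991; see Gabrielov & Vorobjov, 2004, Section 3). *The common zero set in $\mathbb R^v$ of any finite family of polynomials of degree at most two in $u_1,\dots,u_v,e^{u_1},\dots,e^{u_E}$ has at most*
$$2^{E(E-1)/2}\cdot2^{O(v)}\cdot(O(v))^E$$
*connected components. The implied constants are absolute.*

Since $E\log(O(v))\le E^2/2+O(v)$, this number is at most $2^{E^2+O(v)}$.

**Theorem A.3** (Schönhage, 1981). *The bilinear map computing $r$ independent products of $n\times n$ matrices has rank at least $rn^\omega$.*

**Theorem A.4** (Lotti & Romani, 1983; see also Bürgisser et al., 1997, Chapter 15). *For every $\eta>0$ there is an integer $k$ such that a matrix product with dimensions $N,N,N^{k+1}$, in any order, takes $O(N^{k+2+\eta})$ arithmetic operations by a recursive bilinear algorithm.*

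## B PROOFS FOR SECTION 3

*Proof of Lemma 3.4.* In each coordinate, choose an independent uniform *cut* between every two consecutive grid values. The projection of $Z$ onto any $d+1$ coordinates has measure zero. So almost surely no point of $Z$ has $d+1$ coordinates on cuts. Fix such a choice.

The cuts partition $\mathbb R^D$ into *faces*, each a product of open intervals and cut points. Each face of dimension $D$, called a *cell*, contains exactly one grid point.

For each cell whose grid point lies in $Z$, choose a face $F$ of least dimension among those that meet $Z$ and lie in the closure of the cell. The affine hull $\Pi$ of $F$ has codimension $i\le d$. By minimality, $Z\cap F=Z\cap\overline F$. This set is nonempty, and it is both open and closed in $Z\cap\Pi$. It therefore contains a component of $Z\cap\Pi$. Distinct faces are disjoint, so at most $B$ chosen faces have hull $\Pi$.

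There are at most $\binom Di2^{bi}$ hulls of codimension $i$, and a face of that codimension lies in the closure of $2^i$ cells. The number of grid points in $Z$ is thus at most
$$B\sum_{i\le d}\binom Di2^i2^{bi}\le3^DB\,2^{bd}.\qquad\square$$

*Proof of Lemma 3.5.* For a finite-dimensional $\mathbb Q$-subspace $\Lambda\subseteq\mathbb R$, let $F(\Lambda)$ be the field of reals algebraic over $\mathbb Q(\Lambda,e^\Lambda)$. This field is countable. Put
$$\Delta(\Lambda):=\operatorname{trdeg}_{\mathbb Q}F(\Lambda)-\dim\Lambda .$$
Hypothesis 2.4 gives $\Delta(\Lambda)\ge0$. Also $\Delta(\Lambda)\le\dim\Lambda$, because $F(\Lambda)$ is algebraic over the field generated by a basis and its exponentials.

*Step 1. Absorbing the constants.* Start with the span of $\Gamma\cup\{1\}$. Whenever some extension by at most $S$ dimensions has smaller $\Delta$, pass to that extension. This happens at most $\kappa+1$ times. Call the final space $\Lambda_0$, and put $K=F(\Lambda_0)$. Then $\dim\Lambda_0\le(\kappa+1)(S+1)$, and
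$$\operatorname{trdeg}_KF(\Lambda)\ge\dim(\Lambda/\Lambda_0)\quad\text{whenever }\Lambda\supseteq\Lambda_0\text{ and }\dim(\Lambda/\Lambda_0)\le S.\tag{2}$$

For (a), let $\Lambda$ be spanned by $\Lambda_0$ and the given elements. Those elements lie in $K$, so $F(\Lambda)$ is algebraic over the field generated over $K$ by their exponentials. By (2), these exponentials are algebraically independent over $K$.

*Step 2. Extending homomorphisms.* Let $\mathcal O$ be the ring of germs of real-analytic functions of $\tau$ at $0$. For a subfield $F\subseteq\mathbb R$, call a ring homomorphism $\theta:F\to\mathcal O$ a *lift* if $\theta(a)(0)=a$ for all $a\in F$. Lifts extend in two ways.

If $g\in\mathbb R$ is transcendental over $F$, we may send it to any germ with value $g$ at $0$. Nonzero elements of $F[g]$ then map to germs that are nonzero at $0$, hence invertible. So the lift extends to $F(g)$.

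If $g\in\mathbb R$ is algebraic over $F$, it is a simple root of its minimal polynomial. Apply $\theta$ to the coefficients of that polynomial. The implicit function theorem gives a root in $\mathcal O$ with value $g$ at $0$, and sending $g$ to this root extends the lift. By iteration, a lift extends to any countable algebraic extension of $F$ inside $\mathbb R$.

*Step 3. Following the circuit.* Let $\Lambda_t$ be the span of $\Lambda_0$ and the exponents among the first $t$ gates, and put $F_t=F(\Lambda_t)$. The values of those gates lie in $F_t$. We show by induction that $\operatorname{trdeg}_KF_t=\dim(\Lambda_t/\Lambda_0)$, and that there is a lift $\theta$ of $F_t$, sending elements of $K$ to constant germs, with
$$\theta(e^u)=\exp\big(\theta(u)+\langle\lambda(u),\tau\rangle\big)\qquad\text{for all }u\in\Lambda_t.\tag{3}$$

For $t=0$, the constant lift works because $\lambda$ vanishes on $\Lambda_0$. If $\Lambda_t=\Lambda_{t-1}$, nothing changes.

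Otherwise gate $t$ is transcendental, with an exponent $u\notin\Lambda_{t-1}$. One of $u,e^u$ is its operand and lies in $F_{t-1}$. The other is its value $g$. The field $F_t$ is algebraic over $F_{t-1}(g)$, while (2) and the induction hypothesis force the transcendence degree to increase. So $g$ is transcendental over $F_{t-1}$, and the degree increases by exactly one. Define
$$\theta(g):=\begin{cases}\exp\big(\theta(u)+\langle\lambda(u),\tau\rangle\big)&\text{if }g=e^u,\\[2pt] \ln\theta(e^u)-\langle\lambda(u),\tau\rangle&\text{if }g=u.\end{cases}$$
This germ has value $g$ at $0$, so Step 2 extends $\theta$ to $F_t$.

Equation (3) now holds on $\Lambda_{t-1}$ and at $u$. Both of its sides are homomorphisms from the additive group $\Lambda_t$ to the multiplicative group of germs that are positive at $0$. The latter group has no torsion, so (3) holds on all of $\Lambda_t=\Lambda_{t-1}+\mathbb Qu$. This completes the induction.

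*Step 4. Equal wires.* Take the final lift $\theta$. We claim that a wire with value $a$ carries the germ $\theta(a)$ in the deformation. This holds for constants, since they lie in $K$. It passes through arithmetic gates because $\theta$ is a homomorphism, and through transcendental gates by (3). Equal values therefore give equal germs, which proves (b). □

## C PROOFS FOR SECTION 4

*Proof of Lemma 4.1.* Fix a point $x_0$ of the submanifold, with tangent space $\Theta$. Expand each wire at $x_0$ into homogeneous Taylor terms $a_0+a_1+a_2+\cdots$. For a nonlinear gate $g$, the quadratic term is
$$\begin{aligned}
g=aa'&:\quad g_2=a_0a_2'+a_0'a_2+a_1a_1', &\qquad g=\exp a&:\quad g_2=g_0(a_2+a_1^2/2),\\
g=a/a'&:\quad g_2=(a_2-g_0a_2'-g_1a_1')/a_0', & g=\ln a&:\quad g_2=a_2/a_0-a_1^2/(2a_0^2).
\end{aligned}$$
Each nonlinear gate introduces one product of linear forms, and linear gates introduce none. The quadratic term of the circuit's output $C$ is thus
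$$C_2(\xi)=\sum_{t=1}^\mu\ell_t(\xi)\ell_t'(\xi)\,y_t$$
for linear forms $\ell_t,\ell_t'$ and vectors $y_t\in Y$.

The map $h=C-\beta$ vanishes on the submanifold. Its derivative $h'(x_0)$ kills $\Theta$, so the image $W$ of $h'(x_0)$ has dimension at most $c$. For $\xi\in\Theta$, take a curve $\phi$ in the submanifold with $\phi(0)=x_0$ and $\phi'(0)=\xi$. Differentiating $h\circ\phi=0$ twice gives
$$h''(x_0)(\xi,\xi)=-h'(x_0)\phi''(0)\in W .$$

Put $U_0=U\cap\Theta$ and $V_0=V\cap\Theta$. For $u\in U_0$ and $v\in V_0$, we obtain $\beta(u,v)\equiv C_2(u+v)\pmod W$. Keeping the terms that are linear in each of $u$ and $v$ gives
$$\beta(u,v)\equiv\sum_{t=1}^\mu\big(\ell_t(u)\ell_t'(v)+\ell_t'(u)\ell_t(v)\big)y_t\pmod W.\qquad\square$$

Write $\mathcal M=\mathbb R^{N\times N}$. For a subspace $S\subseteq\mathbb R^N$, let $\mathcal M_S$ be the space of matrices whose rows lie in $S$.

**Lemma C.1** (Four multipliers).

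*(a) If a subspace $W\subseteq\mathcal M$ has dimension at most $k$, there are $h_1,\dots,h_4\in\mathcal M$ and a subspace $S$ of dimension at most $2k/N$ such that $h_1X,\dots,h_4X\in W$ implies $X\in\mathcal M_S$.*

*(b) If a subspace $U\subseteq\mathcal M$ has codimension at most $k$, there are $g_1,\dots,g_4\in\mathcal M$ and a subspace $S$ of codimension at most $2k/N$ such that $\mathcal M_S\subseteq\sum_ig_iU$.*

*Proof.* (a) Choose $S$ to maximize $\dim(W\cap\mathcal M_S)-\frac N2\dim S$. The value at $S=0$ is zero, so $\dim S\le2k/N$.

Let $S'$ be a complement of $S$, and let $\pi:\mathcal M\to\mathcal M_{S'}$ be the projection along $\mathcal M_S$. It commutes with left multiplication. For every subspace $R\subseteq S'$, maximality gives
$$\dim(\pi W\cap\mathcal M_R)=\dim(W\cap\mathcal M_{S\oplus R})-\dim(W\cap\mathcal M_S)\le\tfrac N2\dim R .$$

Let $X\in\mathcal M_{S'}$ have rank $\rho\ge1$ and row space $R$. The map $h\mapsto hX$ sends $\mathcal M$ onto $\mathcal M_R$, which has dimension $N\rho$. So $hX\in\pi W$ imposes at least $N\rho/2$ independent linear conditions on $h$.

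Matrices of rank $\rho$ form a set of dimension $\rho(2N-\rho)$. The tuples $(X,h_1,\dots,h_4)$ with $X\in\mathcal M_{S'}$ of rank $\rho$ and all $h_jX\in\pi W$ therefore form a semialgebraic set of dimension at most
$$\rho(2N-\rho)+4N^2-2N\rho<4N^2 .$$
Choose $(h_1,\dots,h_4)$ outside the projections of these sets for $\rho=1,\dots,N$. Now let $X\in\mathcal M$ satisfy $h_jX\in W$ for all $j$. Then $h_j\pi(X)\in\pi W$ for all $j$, so $\pi(X)=0$.

(b) Apply (a) to $W=U^\perp$ for the Frobenius inner product, and put $g_i=h_i^\top$. Then
$$\Big(\sum_ig_iU\Big)^{\perp}=\{X:h_iX\in U^\perp\text{ for all }i\}\subseteq\mathcal M_S .$$
Hence $\sum_ig_iU\supseteq\mathcal M_{S^\perp}$, and $S^\perp$ is the required subspace. □

*Proof of Lemma 4.2.* Let $\rho$ be the rank of the restricted map.

*Recovering the output.* Take $S$ and $h_1,\dots,h_4$ from Lemma C.1(a) for $W$, and let $S'$ be a complement of $S$. Put
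$$U_1=\{A:h_jA\in U_0\text{ for all }j\},\qquad V_1=V_0\cap\mathcal M_{S'} .$$
Their codimensions are at most $4c$ and $c+N\dim S\le3c$, respectively. For $A\in U_1$ and $B\in V_1$, four uses of the restricted map give all $h_jAB\bmod W$. The product $AB$ lies in $\mathcal M_{S'}$, where the linear map $X\mapsto(h_jX\bmod W)_j$ is injective. So the exact product on $U_1\times V_1$ has rank at most $4\rho$.

*Enlarging the inputs.* By Lemma C.1(b), there is a subspace $S_1$ of codimension at most $8c/N$ such that every $A$ with rows in $S_1$ can be written as $\sum_{i=1}^4g_iA_i$ with $A_i\in U_1$. By the transposed statement, there is $S_2$ of codimension at most $6c/N$ such that every $B$ with columns in $S_2$ can be written as $\sum_{j=1}^4B_jg_j'$ with $B_j\in V_1$. The multipliers are fixed, and the $A_i$ and $B_j$ can be chosen linearly in $A$ and $B$. Since
$$AB=\sum_{i,j}g_i(A_iB_j)g_j',$$
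the product of such matrices has rank at most $64\rho$.

*Embedding a full product.* The dot product on $S_1\times S_2$ has rank at least $N-14c/N\ge N/2$. For $t=\lceil N/2\rceil$, there are therefore a $t\times N$ matrix $F$ with rows in $S_1$ and an $N\times t$ matrix $F'$ with columns in $S_2$ such that $FF'=I_t$. The identity $(A'F)(F'B')=A'B'$ shows that the product of an $N\times t$ and a $t\times N$ matrix has rank at most $64\rho$. Two such products give a square one. By Theorem A.3, $128\rho\ge N^\omega$. □

*Proof of Lemma 4.6.* Suppose the circuit has $\mu$ nonlinear gates. Differentiate it in reverse mode (Baur & Strassen, 1983), and write $\bar g$ for the adjoint of a gate $g$. A linear gate contributes only linear gates. A nonlinear gate contributes at most two further nonlinear gates:

- $\bar ga$ and $\bar ga'$, if $g=aa'$;
- $\bar g/a'$ and $(\bar g/a')g$, if $g=a/a'$;
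- $\bar gg$, if $g=\exp a$;
- $\bar g/a$, if $g=\ln a$.

These gates are defined wherever the original circuit is. Hence $3\mu$ nonlinear gates compute the gradient of $\Phi_r$ on the same open set.

For $i\in[N]$ and $j\le n$,
$$d_{kij}:=\frac{\partial\Phi_r}{\partial C_k[i,j]}=-P_k[i,N]\,P_k[i,j]<0 .$$
Consequently, for $i,j<n$,
$$\ln\frac{d_{kij}}{d_{kin}}-C_k[i,j]+C_k[i,n]=\sum_{t=1}^nA_k[i,t]\big(B_k[j,t]-B_k[n,t]\big).$$
The right sides form a bilinear map. When row $n$ of each $B_k$ is set to zero, this map contains $r$ independent products of $(n-1)\times(n-1)$ matrices. We have computed it on an open set with at most $3\mu+2rn^2$ nonlinear gates. Lemma 4.1 with $c=0$ and Theorem A.3 give
$$6\mu+4rn^2\ge r(n-1)^\omega,$$
which proves the first claim.

Every $d_{kij}$ is nonzero, so the circuit reads all $rNn$ entries of the matrices $C_k$. Its size $s$ is thus at least $rNn/2\ge rn^2$. Since also $s\ge\mu$, we get $10s\ge r(n-1)^\omega$, and $s=\Omega(rN^\omega)$. □
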